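\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,microtype,booktabs,array}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{An Elementary Proof of Hoeffding's Inequality\\ for Bundle-Valued Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Das and Sn\'a\v{s}el showed that the transported mean of $n$ bundle-valued observations of norm at most $B$ deviates from its expectation by $\varepsilon$ or more with probability at most $2\exp(-n\varepsilon^2/(8B^2))$, whatever the rank of the bundle. Their proof quotes the martingale inequality of Pinelis. We prove the theorem, with the same hypotheses and constants, by expanding a square and using $e^w\le1+w+w^2$ for $|w|\le1$. The only tail inequality needed is Markov's. We also show that the accompanying Bernstein bound is false as stated, and obtain a valid version from the same computation.
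\end{abstract}

\section{Introduction}

Suppose that buoys scattered over an ocean each report the velocity of the current. Every report lies in a different tangent plane, so the reports must be carried to one place before they can be averaged. Parallel transport does this without changing their lengths. The same procedure applies in any vector bundle with a metric connection, and one wants to know how accurate the resulting average $\bar Y_n$ is as an estimate of its expectation $m^\star$.

The main theorem of Das and Sn\'a\v{s}el \cite[Theorem~1]{DS} gives an answer that does not involve the dimension of the fibers. For observations of norm at most $B$,
\begin{equation}\label{eq:hoeffding}
\Prob\bigl(\|\bar Y_n-m^\star\|\ge\varepsilon\bigr)\le2\exp\Bigl(-\frac{n\varepsilon^2}{8B^2}\Bigr).
\end{equation}
Geometry serves only to place the observations in one Hilbert space. The difficulty is to control a norm in that space without paying for its dimension, and for this \cite{DS} cites Pinelis \cite{Pinelis}.

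We give a direct argument. Take $B=1$, and let $S_j$ be the sum of the first $j$ centered observations. Expanding $\|S_j\|^2$ shows that
\begin{equation}\label{eq:monotone}
\frac1{n+j}\,\E\exp\Bigl(\frac{\|S_j\|^2}{4(n+j)}\Bigr)
\quad\text{is nonincreasing for }0\le j\le n.
\end{equation}
Comparing $j=n$ with $j=0$ gives $\E\exp(\|S_n\|^2/(8n))\le2$, and \eqref{eq:hoeffding} follows by Markov's inequality.

\paragraph{Contributions.}
\begin{itemize}
\item We prove \eqref{eq:hoeffding} from first principles (Theorem~\ref{thm:hoeffding}). The bias--variance bound of \cite{DS} follows at once (Theorem~\ref{thm:bias}).
\item We give a counterexample to the Bernstein bound \cite[Theorem~2]{DS} (Proposition~\ref{prop:false}) and a repair that keeps its variance parameter (Theorem~\ref{thm:bernstein}).
\item A separate argument, which uses more, improves $8B^2$ in \eqref{eq:hoeffding} to the optimal $2B^2$ (Theorem~\ref{thm:sharp}).
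\end{itemize}

\paragraph{Scope and reading guide.}
Sections~\ref{sec:method}--\ref{sec:holonomy} contain the setting and the statements. The whole proof of the main theorem is the half page of Appendix~\ref{app:main}, which depends on no other result of this paper.

\section{Related Work}\label{sec:related}

Dimension-free bounds of this kind are classical. Pinelis and Sakhanenko \cite{PS} and Pinelis \cite{Pinelis} control $\cosh(\lambda\|S_j\|)$ by a second-derivative estimate. Kallenberg and Sztencel \cite{KS} reduce vector martingales to the plane; see also Hayes \cite{Hayes}. Ju\v{s}kevi\v{c}ius and \v{S}ileikis \cite{JS} recently recovered and refined Pinelis's bound by comparison with Rademacher sums, using an affine majorant on a disk. For symmetrized summands such a comparison follows from the convexity of $\cosh\sqrt t$, as in \cite[Appendix~C.2]{Alloc}.

A second route, going back to Yurinskii \cite{Yurinskii}, concentrates $\|S_n\|$ about its mean and bounds the mean separately. Bach \cite[Proposition~12]{Bach} obtains the constants of \eqref{eq:hoeffding} in this way from McDiarmid's inequality \cite{McDiarmid}. He assumes centered vectors, but his argument does not need this. A third route reduces to a scalar martingale through online learning \cite{RS,CM}.

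The closest work in method comes from stochastic optimization. Harvey, Liaw, Plan and Randhawa \cite[Section~4]{HLPR} use a recursion for moment generating functions to control processes that evolve like a squared distance. Liu, Nguyen, Nguyen, Ene and Nguyen \cite[Section~3.1]{LNNEN}, following Chung and Lu \cite{CL}, absorb the cross term into weights that decrease with time. The decreasing weights in \eqref{eq:monotone} are this device. Those papers rely on a sub-Gaussian estimate for the cross term, and their stated constants do not give \eqref{eq:hoeffding}. Our observation is that the weights $1/(4(n+j))$ keep the cross term in $[-1,1]$. No such estimate is then needed, and the losses telescope to exactly the required constant.

\section{Method}\label{sec:method}

We keep the setting of \cite{DS}. Thus $M$ is a complete Riemannian manifold, $E\to M$ is a real vector bundle of finite rank with a bundle metric and a compatible connection, and $x_0\in M$ is fixed. We are given a measurable section $s$ and independent points $X_1,\dots,X_n$ with common law $\mu$.

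\begin{assumption}[Geodesic uniqueness]\label{as:geo}
Either $M$ is a Cartan--Hadamard manifold, or $\supp\mu$ lies in a ball about $x_0$ of radius smaller than the injectivity radius at $x_0$.
\end{assumption}

\begin{assumption}[Uniform boundedness]\label{as:bdd}
For some $B>0$ we have $\|s(x)\|\le B$ on $\supp\mu$.
\end{assumption}

Write $P_{x\to x_0}$ for parallel transport along the minimizing geodesic, and set
\[
Y_i=P_{X_i\to x_0}s(X_i),\qquad \bar Y_n=\frac1n\sum_{i=1}^nY_i,\qquad
m^\star=\E Y_1,\qquad \sigma^2=\|\Cov(Y_1)\|_{\mathrm{op}}.
\]

\paragraph{Reduction to one fiber.}
In both cases of Assumption~\ref{as:geo}, the minimizing geodesic is $t\mapsto\exp_{x_0}((1-t)\log_{x_0}x)$, which is smooth in $x$ near $\supp\mu$. Transport along it solves a linear differential equation depending smoothly on $x$, so $P_{x\to x_0}$ is smooth in $x$. It is an isometry because the connection is metric. Hence
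\begin{equation}\label{eq:reduction}
Y_1,\dots,Y_n\text{ are i.i.d.\ in the Hilbert space }E_{x_0},\qquad \|Y_i\|\le B\ \text{ almost surely}.
\end{equation}
Our concentration proofs use nothing else about the bundle.

\section{Main concentration results}\label{sec:main}

\begin{theorem}[Hoeffding inequality]\label{thm:hoeffding}
Under Assumptions~\ref{as:geo} and~\ref{as:bdd}, for every $n\ge1$,
\[
\E\exp\Bigl(\frac{n\|\bar Y_n-m^\star\|^2}{8B^2}\Bigr)\le2.
\]
In particular, \eqref{eq:hoeffding} holds for every $\varepsilon>0$.
\end{theorem}

Under the same assumptions, \cite[Theorem~2]{DS} asserts that
\begin{equation}\label{eq:claimed}
\Prob\bigl(\|\bar Y_n-m^\star\|\ge\varepsilon\bigr)\le2\exp\Bigl(-\frac{n\varepsilon^2}{2(\sigma^2+2B\varepsilon/3)}\Bigr).
\end{equation}
The Hilbert-space inequality quoted for this requires the trace of the covariance in place of its operator norm, and the difference matters.

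\begin{proposition}[A counterexample]\label{prop:false}
Inequality \eqref{eq:claimed} is false. So is every bound of the form $C\exp(-cn\varepsilon^2/(\sigma^2+B\varepsilon))$ with absolute constants $C,c>0$.
\end{proposition}

The operator norm can be kept if the exponent is shifted.

\begin{theorem}[Bernstein inequality]\label{thm:bernstein}
Under Assumptions~\ref{as:geo} and~\ref{as:bdd}, for every $\varepsilon>0$,
\[
\Prob\bigl(\|\bar Y_n-m^\star\|\ge\varepsilon\bigr)\le\exp\Bigl(-\frac{n\varepsilon^2-8B^2}{8(\sigma^2+B\varepsilon)}\Bigr).
\]
\end{theorem}

Up to constants, this also follows from Talagrand's inequality for empirical processes (see \cite{Bousquet}). Here it comes from the proof of Theorem~\ref{thm:hoeffding} and a stopping time.

\section{Holonomy ambiguity and bias--variance decomposition}\label{sec:holonomy}

Without Assumption~\ref{as:geo} one must choose a \emph{transport rule} $P$, that is, a path from each $x\in\supp\mu$ to $x_0$ such that the parallel transport $P_{x\to x_0}$ along it is measurable in $x$. Statement \eqref{eq:reduction} holds for every rule, and therefore so do Theorems~\ref{thm:hoeffding} and~\ref{thm:bernstein}. Write $\bar Y_n^{(P)}$ and $m^{(P)}$ for the empirical and population means under $P$. For two rules put
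\[
\Delta_{\mathrm{hol}}=\sup_{x\in\supp\mu}\bigl\|(P_{x\to x_0}-\widetilde P_{x\to x_0})s(x)\bigr\|.
\]

\begin{theorem}[Bias--variance bound of \cite{DS}]\label{thm:bias}
Under Assumption~\ref{as:bdd}, for any two rules and any $\delta\in(0,1)$,
\[
\|\bar Y_n^{(P)}-m^{(\widetilde P)}\|\le\|\bar Y_n^{(P)}-m^{(P)}\|+\Delta_{\mathrm{hol}}
\le\sqrt{\frac{8B^2\log(2/\delta)}n}+\Delta_{\mathrm{hol}},
\]
where the first inequality always holds and the second holds with probability at least $1-\delta$.
\end{theorem}

\begin{remark}
The term $\Delta_{\mathrm{hol}}$ compares two different targets. It does not limit the estimation of either. Under Assumptions~\ref{as:geo} and~\ref{as:bdd}, orthogonality of the centered summands gives $\E\|\bar Y_n-m^\star\|\le B/\sqrt n$, uniformly in $s$. The minimax lower bound of \cite[Theorem~4]{DS} stays bounded away from zero as $n\to\infty$, even on a spherical cap satisfying Assumption~\ref{as:geo}, so it cannot hold as stated.
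\end{remark}

\section{Comparison with Related Works}

Table~\ref{tab:comparison} lists what the short proofs of \eqref{eq:hoeffding} require once the concentration inequalities they quote are proved. Each earlier proof needs a separate idea to pass from vectors to scalars. In ours, that passage is the identity $\|z+\xi\|^2=\|z\|^2+2\inner z\xi+\|\xi\|^2$, the same one that gives the variance of a sum.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{Ingredients of proofs of \eqref{eq:hoeffding}, besides iteration over the summands and Markov's inequality.}
\label{tab:comparison}
\begin{tabular}{L{3.1cm}L{5.7cm}L{5.7cm}}
\toprule
\textbf{Proof}&\textbf{From vectors to scalars}&\textbf{Remaining work}\\
\midrule
Pinelis \cite{Pinelis}, used in \cite{DS}&Second derivative of $\cosh(\lambda\|\cdot\|)$ along segments&Integrate a differential inequality; optimize $\lambda$\\
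Ju\v{s}kevi\v{c}ius and \v{S}ileikis \cite{JS}&Convexity argument identifying an extremal two-point law&Bound $\cosh t\le e^{t^2/2}$; optimize $\lambda$\\
Bach \cite{Bach}, via \cite{McDiarmid}&Doob martingale of the norm and the ranges of its increments; separate bound on $\E\|S_n\|$&Hoeffding's lemma; optimize $\lambda$; treat small and large $\varepsilon$ separately\\
\midrule
\textbf{This work}&Expand the square&Bound $e^w\le1+w+w^2$ on $[-1,1]$; telescope\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The Hoeffding bound for transported means, including its constants, follows from the monotonicity \eqref{eq:monotone}. The same computation gives a Bernstein bound with the operator norm of the covariance.

\paragraph{Limitations.}
The proof uses the hypothesis $\|Y_i\|\le B$ twice: to bound the centered summands by $2B$, and to bound their directional variances by $B^2$. Pinelis's theorem needs only the first bound and covers martingales in smooth Banach spaces. The short proof does not replace it in that generality.

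\clearpage
\appendix

\paragraph{Appendix Roadmap.}
Appendix~\ref{app:main} proves the main theorem. Appendix~\ref{app:rest} proves the other statements of the text, and Appendix~\ref{app:sharp} sharpens the constants. Throughout,
\[
\xi_j=Y_j-m^\star,\qquad S_0=0,\qquad S_j=\xi_1+\dots+\xi_j .
\]

\section{Proof of the Main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:hoeffding}]
Rescale so that $B=1$. Then $\|\xi_j\|\le2$, and for each fixed vector $z$ the variable $\inner z{\xi_j}$ has mean zero and variance at most $\E\inner z{Y_j}^2\le\|z\|^2$.

\medskip\noindent\textit{Step 1: Adding one summand.}
Let $N\ge2$ and $\|z\|\le N$. Then $W=\inner z{\xi_j}/(2N)$ lies in $[-1,1]$. On this interval $e^w\le1+w+w^2$, since $\sum_{l\ge2}1/l!<1$. Therefore
\[
\E e^W\le1+\E W^2\le\exp\Bigl(\frac{\|z\|^2}{4N^2}\Bigr).
\]
Expanding the square gives $\|z+\xi_j\|^2\le\|z\|^2+4NW+4$, so
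\begin{equation}\label{eq:step}
\E\exp\Bigl(\frac{\|z+\xi_j\|^2}{4N}\Bigr)
\le e^{1/N}\exp\Bigl(\frac{\|z\|^2}{4N}+\frac{\|z\|^2}{4N^2}\Bigr)
\le\frac N{N-1}\exp\Bigl(\frac{\|z\|^2}{4(N-1)}\Bigr).
\end{equation}
The last inequality uses $e^{-1/N}\ge1-\frac1N$ and $\frac1N+\frac1{N^2}\le\frac1{N-1}$.

\medskip\noindent\textit{Step 2: Telescoping.}
For $1\le j\le n$, the vector $S_{j-1}$ is independent of $\xi_j$ and has norm at most $2j\le n+j$. We may thus apply \eqref{eq:step} conditionally, with $z=S_{j-1}$ and $N=n+j$:
\[
\E\exp\Bigl(\frac{\|S_j\|^2}{4(n+j)}\Bigr)\le\frac{n+j}{n+j-1}\,\E\exp\Bigl(\frac{\|S_{j-1}\|^2}{4(n+j-1)}\Bigr).
\]
Since $S_0=0$, it follows that
\[
\E\exp\Bigl(\frac{\|S_n\|^2}{8n}\Bigr)\le\prod_{j=1}^n\frac{n+j}{n+j-1}=2 .
\]
As $S_n=n(\bar Y_n-m^\star)$, this is the first claim. Markov's inequality gives \eqref{eq:hoeffding}.
\end{proof}

\section{Proofs of the Companion Results}\label{app:rest}

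\subsection{The counterexample}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Take the tangent bundle of Euclidean $\R^k$, the section $s(x)=x$, and $\mu$ uniform on the unit sphere. Both assumptions hold, with $Y_i=X_i$, $B=1$, $m^\star=0$ and $\sigma^2=1/k$. For $k=20$ and $n=\varepsilon=1$, the left side of \eqref{eq:claimed} is $1$ and the right side is $2e^{-30/43}<1$.

Now fix $n$, put $\varepsilon=1/(2\sqrt n)$, and let $k\to\infty$. Since $\E\inner{Y_i}{Y_j}^2=1/k$ for $i\ne j$, we have $\|\bar Y_n\|^2\to1/n$ in probability, and so $\Prob(\|\bar Y_n\|\ge\varepsilon)\to1$. The proposed bound tends to $Ce^{-c\sqrt n/2}$, which is less than $1$ if $n$ is large.
\end{proof}

\subsection{The Bernstein inequality}

\begin{proof}[Proof of Theorem~\ref{thm:bernstein}]
Put
\[
v=\sigma^2+B\varepsilon,\qquad \lambda_j=\frac1{4v(n+j)},\qquad
Z_j=\exp\Bigl(\lambda_j\|S_j\|^2-\frac{jB^2}{nv}\Bigr).
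\]

\noindent\textit{Step 1: Adding one summand.}
Let $1\le j\le n$ and $\|z\|<n\varepsilon$. The centered variable $W=2\lambda_j\inner z{\xi_j}$ satisfies $|W|\le B\varepsilon/v\le1$ and $\E W^2\le4v\lambda_j^2\|z\|^2$. Moreover, $\lambda_j\|\xi_j\|^2\le B^2/(nv)$ and $\lambda_j+4v\lambda_j^2\le\lambda_{j-1}$. Expanding the square as in \eqref{eq:step} gives
\[
\E\exp\bigl(\lambda_j\|z+\xi_j\|^2\bigr)\le\exp\Bigl(\frac{B^2}{nv}+\lambda_{j-1}\|z\|^2\Bigr).
\]

\noindent\textit{Step 2: Stopping.}
Let $T$ be the first $j\le n$ with $\|S_j\|\ge n\varepsilon$, and let $T=n$ if there is none. On $\{T\ge j\}$ we have $\|S_{j-1}\|<n\varepsilon$. By Step~1, $(Z_{j\wedge T})$ is a supermartingale, so $\E Z_T\le1$. If $\|S_n\|\ge n\varepsilon$, then $\|S_T\|\ge n\varepsilon$, and hence
\[
Z_T\ge\exp\Bigl(\frac{n\varepsilon^2}{8v}-\frac{B^2}v\Bigr).
\]
Markov's inequality completes the proof.
\end{proof}

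\subsection{The bias--variance bound}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
As in \cite{DS},
\[
\|m^{(P)}-m^{(\widetilde P)}\|\le\E\bigl\|(P_{X_1\to x_0}-\widetilde P_{X_1\to x_0})s(X_1)\bigr\|\le\Delta_{\mathrm{hol}},
\]
so the triangle inequality gives the first bound. The second is \eqref{eq:hoeffding} for the rule $P$, with $\varepsilon^2=8B^2\log(2/\delta)/n$.
\end{proof}

\section{Refined Probabilistic Guarantees}\label{app:sharp}

\begin{theorem}[Sharper constants]\label{thm:sharp}
Under Assumptions~\ref{as:geo} and~\ref{as:bdd}, for every $\varepsilon>0$:
\begin{enumerate}
\item[(i)] $\Prob(\|\bar Y_n-m^\star\|\ge\varepsilon)\le2\exp(-n\varepsilon^2/(2B^2))$;
\item[(ii)] inequality \eqref{eq:claimed} holds with $V=\tr\Cov(Y_1)$ in place of $\sigma^2$.
\end{enumerate}
\end{theorem}

The denominator $2B^2$ in (i) cannot be lowered, by the central limit theorem for signs $\pm B$. Part (ii) is the known inequality of \cite{PS,Pinelis}, included as the other natural repair of \eqref{eq:claimed}. Step~1 below is the affine majorant of \cite[Lemma~6]{JS}, proved by the convexity used in \cite{Alloc}. For (i) we apply it before centering, which avoids doubling $B$. We also use Hoeffding's lemma \cite{Hoeffding}: a random variable $\eta\in[-b,b]$ satisfies $\E e^{\pm(\eta-\E\eta)}\le e^{b^2/2}$.

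\begin{proof}
\textit{Step 1: An affine majorant.}
Let $a\ge0$, $b>0$, $\|u\|=1$ and $\|y\|\le b$. With $p=\frac12(1+\inner uy/b)\in[0,1]$,
\[
\|au+y\|^2\le a^2+2a\inner uy+b^2=p(a+b)^2+(1-p)(a-b)^2 .
\]
The function $\cosh\sqrt t=\sum_{l\ge0}t^l/(2l)!$ is increasing and convex on $[0,\infty)$. Hence
\begin{equation}\label{eq:chord}
\begin{aligned}
\cosh\|au+y\|&\le p\cosh(a+b)+(1-p)\cosh(a-b)\\
&=\cosh a\cosh b+\frac{\inner uy}{b}\sinh a\sinh b .
\end{aligned}
\end{equation}

\noindent\textit{Step 2: Proof of (i).}
Fix $\lambda>0$ and a vector $z$, and write $z-\lambda m^\star=au$ with $a\ge0$ and $\|u\|=1$. Apply \eqref{eq:chord} with $y=\lambda Y_j$ and $b=\lambda B$, and take expectations. The right side becomes $\E\cosh(a+\eta)$, where $\eta\in\{-b,b\}$ has mean $\lambda\inner u{m^\star}$. Since $a+\E\eta=\inner uz$, Hoeffding's lemma gives
\[
\E\cosh\|z+\lambda\xi_j\|\le e^{\lambda^2B^2/2}\cosh\inner uz\le e^{\lambda^2B^2/2}\cosh\|z\| .
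\]
Taking $z=\lambda S_{j-1}$ and iterating yields $\E\cosh(\lambda\|S_n\|)\le e^{n\lambda^2B^2/2}$. Now put $\lambda=\varepsilon/B^2$ in
\begin{equation}\label{eq:markov}
\Prob(\|S_n\|\ge n\varepsilon)\le2e^{-\lambda n\varepsilon}\,\E\cosh(\lambda\|S_n\|).
\end{equation}

\noindent\textit{Step 3: Proof of (ii).}
We may assume that $V=\E\|\xi_1\|^2$ is positive. Write $z=au$ and take $b=\|y\|$ in \eqref{eq:chord}. Split $\sinh b$ as $b+(\sinh b-b)$, and in the second part use $\inner uy\le b$ and $\sinh a\le\cosh a$. This gives
\[
\cosh\|z+y\|\le\bigl(e^{\|y\|}-\|y\|\bigr)\cosh\|z\|+\inner uy\sinh\|z\|,
\]
which is also true for $y=0$. Take $y=\lambda\xi_j$ with $\lambda=\varepsilon/(V+2B\varepsilon/3)$, so that the last term has mean zero. Since $\E\|\xi_j\|^l\le V(2B)^{l-2}$ and $l!\ge2\cdot3^{l-2}$ for $l\ge2$,
\[
\E\bigl(e^{\|y\|}-\|y\|\bigr)\le1+\frac{\lambda^2V}{2(1-2\lambda B/3)}=1+\frac{\lambda\varepsilon}2 .
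\]
Iteration gives $\E\cosh(\lambda\|S_n\|)\le e^{n\lambda\varepsilon/2}$. By \eqref{eq:markov} the probability is at most $2e^{-n\lambda\varepsilon/2}$, as required.
\end{proof}

\end{document}
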